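# Sharp Error Bounds for the Small-Talk Effect in Practical Synchronization of Heterogeneous Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the synchronization error of heterogeneous Liénard oscillators with time-triggered coupling, assuming that their averaged dynamics has an exponentially stable limit cycle. For every sufficiently fast mixing schedule of average-preserving, non-expansive updates, the leading term of the error is computed from a linear recursion. If global updates with a short interval $\Delta T$ are combined with local updates in disjoint groups, the prediction has relative error $O(\Delta T)$, uniformly in all local rates. The sufficient condition of Voland, Schmidtke, Liu and Stursberg is thereby replaced by one that is also necessary up to a factor $1+O(\Delta T)$, and the error floor suggested by their simulations is identified. For arbitrary $\Delta T$, it is decided, except in one critical case, whether fast local updates can keep nearly synchronized oscillators within every prescribed error bound.

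## I. INTRODUCTION

Oscillators with different dynamics can maintain a common rhythm if they interact strongly enough. For permanent diffusive coupling, it is known that the network approximately follows the average of the individual vector fields [2]–[4]. Since permanent interaction is costly, [5] considered Liénard oscillators that communicate only at discrete times, and proved practical synchronization for sufficiently frequent updates. Switching graphs were treated in [6]. Recently, Voland et al. [1] added more frequent updates within one subgraph, called *small-talk*. Their main theorem gives a sufficient condition on the two update intervals for trajectories to stay near the synchronized orbit.

These results bound the error only from above, as do the recent estimates for linear agents in [7]. They do not show which update rates are needed, nor whether one schedule is really better than another. In [1], a limit to the benefit of small-talk is observed numerically, and several subgraphs with different rates are left as an open direction. Moreover, the condition of [1] cannot be met on some simple graphs (Sec. IV).

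Under the same stability assumption as in [1], the present paper obtains four results. Theorem 1 is a non-asymptotic condition that contains the one of [1]. Theorem 2 gives the leading term of the error for all fast mixing schedules, on compact parts of the region of attraction. Theorem 3, the main result, gives matching upper and lower bounds for any number of disjoint small-talk groups when the regular update interval is short. Theorem 4 is a local result for regular intervals of any length.

Several ingredients have precedents. First-order error formulas for static coupling appear in [8], [9], and subtracting a fast corrector is standard in averaging [10]. Upper bounds that separate heterogeneity within and between groups are known for hierarchical gradient methods [11]. The stability test in Theorem 4 follows the master stability approach [12]; see [13] for identical oscillators under non-fast switching. The contribution here lies in two-sided estimates for the nonlinear hybrid network whose remainder is small *relative to the error itself*, however widely the local rates differ.

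Section II states the problem, Sec. III contains the results, Sec. IV evaluates them for Van der Pol networks, and Sec. V draws conclusions.

## II. HYBRID NETWORK DYNAMICS WITH MULTI-RATE UPDATES

The oscillators $i\in\mathcal N=\{1,\dots,N\}$ obey
$$
\dot\omega_i=-\omega_i+\xi_i,\qquad \dot\xi_i=\phi_i(\omega_i,\xi_i):=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i). \tag{1}
$$
The *averaged dynamics* is the planar system obtained by replacing $f_i,g_i$ with their means over $i$.

**Assumption 1.** All $f_i,g_i$ are $C^2$, and the averaged dynamics has an exponentially stable limit cycle $\mathcal A_0$, with period $T$.

This assumption holds throughout. Let $\mathcal Z=\mathbf 1^\perp\subset\mathbb R^N$, and let $\Pi$ be the orthogonal projector onto $\mathcal Z$. A *schedule* consists of times $t_0<t_1<\dots\to\infty$ and updates
$$
\xi(t_k)=W_k\xi(t_k^-),\qquad W_k\mathbf 1=W_k^\top\mathbf 1=\mathbf 1,\qquad \|W_k\|\le1\qquad(k\ge1), \tag{2}
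$$
which leave $\omega$ unchanged. Solutions are right-continuous. From now on, the $W_k$ are regarded as operators on $\mathcal Z$.

Let $\Phi(t,\sigma)$ be the ordered product of the $W_k$ with $\sigma<t_k\le t$. A number $\epsilon>0$ is a *mixing time* if $\|\Phi(t+\epsilon,t)\|\le\frac12$ for all $t\geq t_0$. In that case
$$
\|\Phi(t,\sigma)\|\le 2^{1-(t-\sigma)/\epsilon}. \tag{3}
$$

A *group schedule* is the following special case.

- *Regular updates* $W=I-\varphi L$ occur at the times $t_0+k\Delta T$, $k\ge1$. Here $L$ is the Laplacian of a connected undirected graph and $0<\varphi<1/\lambda_N(L)$. Thus $w:=\|W\|=1-\varphi\lambda_2(L)<1$.
- Disjoint groups $\mathcal N_1,\dots,\mathcal N_q$ are given. Let $Q_j$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal N_j$.
- Group $j$ performs *small-talk updates* $S_j=I-\varphi L_j$ at the times $t_0+k\Delta T+m\tau_j$, where $\tau_j=\Delta T/\mu_j$, $\mu_j\in\mathbb N$, $k\ge0$ and $1\le m<\mu_j$. The matrix $L_j$ is symmetric, has the same range as $Q_j$, and satisfies $0\preceq\varphi L_j\preceq I$. Simultaneous small-talks commute and are multiplied.

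Put $w_j=\|S_jQ_j\|<1$, $Q_0=\Pi-\sum_{j\ge1}Q_j$ and $\tau_0=\Delta T$. A mixing time is $\lceil 1/(\varphi\lambda_2(L))\rceil\Delta T$, whatever the $\mu_j$ are.

One may take for $L_j$ the Laplacian of any connected subgraph on $\mathcal N_j$. The scheme of [1] is the case $q=1$, $L_1=Q_1LQ_1$, with the additional requirement that the block of $L$ belonging to $\mathcal N_1$ has constant row sums.

**Def. 1 (Problem Definition).** Given a schedule, determine the smallest neighborhood of the synchronized orbit in which the trajectories remain. Deduce conditions on the update intervals that are both sufficient and necessary for a prescribed error.

## III. SHARP CONDITIONS FOR PRACTICAL SYNCHRONIZATION

The constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line. They depend on the oscillators and on the compact set of initial states. For group schedules, they may also depend on $L,L_j,\varphi$. They do not depend on the update times, except that dependence on $\Delta T$ is allowed in Sec. III-E.

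### A. Transformation of the Network

As in [1], [5], write $\xi=s\mathbf 1+\zeta$ with $\zeta\in\mathcal Z$, and put $x=(\omega,s)$. Then
$$
\dot x=F(x)+G(x)\zeta,\qquad \dot\zeta=h(x)+M(x)\zeta,\qquad \zeta(t_k)=W_k\zeta(t_k^-), \tag{4}
$$
and $x$ does not jump. With $D=I-\operatorname{diag}(f_i(\omega_i))$, the coefficients are
$$
F=\begin{bmatrix}-\omega+s\mathbf 1\\ \frac1N\mathbf 1^\top\phi(\omega,s\mathbf 1)\end{bmatrix},\quad
G=\begin{bmatrix}I\\ \frac1N\mathbf 1^\top D\end{bmatrix}\Pi,\quad h=\Pi\phi(\omega,s\mathbf 1),\quad M=\Pi D\Pi .
$$

The matrix $\hat\Pi=[\Pi\ \ 0]$ satisfies $\hat\Pi F(x)=-\hat\Pi x$, and the plane $\hat\Pi x=0$ carries the averaged dynamics. Hence $\mathcal A_0$ lifts to a periodic solution $\gamma$ of $\dot x=F(x)$. Its Floquet multipliers are those of $\mathcal A_0$ together with $e^{-T}$, so its orbit $\mathcal A$ is exponentially stable.

Let $\mathcal B$ be the region of attraction of $\mathcal A$ for $\dot x=F(x)$. Writing $|\cdot|_{\mathcal A}$ for the distance to $\mathcal A$, define
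$$
\Omega_r=\{x:|x|_{\mathcal A}\le r\},\qquad \mathcal S=\mathcal A\times\{0\},\qquad y=(x,\zeta),\qquad d(t)=|y(t)|_{\mathcal S}.
$$

### B. Evolution of $x(t)$ near the Limit Cycle

By the converse theorem [14], there are $r_0\in(0,1]$, constants $k_1,\dots,k_4>0$ and a $C^1$ function $V$ such that, on $\Omega_{r_0}$,
$$
k_1|x|_{\mathcal A}^2\le V\le k_2|x|_{\mathcal A}^2,\qquad \nabla V^\top F\le-k_3|x|_{\mathcal A}^2,\qquad \|\nabla V\|\le k_4|x|_{\mathcal A}.
$$
For $r\le r_0$, put $c_0=\sqrt{k_2/k_1}$, $\lambda=k_3/(2k_2)$ and $\alpha=k_1k_3/(k_2k_4\sup_{\Omega_r}\|G\|)$. The next estimate is taken from [1].

**Lemma 1.** As long as $x$ stays in $\Omega_r$,
$$
|x(t)|_{\mathcal A}\le c_0e^{-\lambda(t-t_0)}|x(t_0)|_{\mathcal A}+\frac\lambda\alpha\int_{t_0}^te^{-\lambda(t-\sigma)}\|\zeta(\sigma)\|\,d\sigma .
$$

*Proof.* Integrate $D^+\sqrt V\le-\lambda\sqrt V+k_4\|G\|\|\zeta\|/(2\sqrt{k_1})$. ∎

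Let $\theta(x)\in\mathbb R/T\mathbb Z$ be the phase of a point $\gamma(\theta(x))$ of $\mathcal A$ nearest to $x$. After decreasing $r_0$, this function is $C^2$ near $\Omega_{r_0}$. Since $\nabla\theta^\top F=1$ on $\mathcal A$, the phase $\theta(t)=\theta(x(t))$ satisfies
$$
|\dot\theta-1|\le Cd\qquad\text{whenever } d\le r_0. \tag{5}
$$

Put $J(\theta)=DF(\gamma(\theta))$. Let $X(\theta,u)$ be the transition matrix of $v'=Jv$ from phase $\theta-u$ to phase $\theta$, and let $P(\theta)$ be the orthogonal projector onto $\gamma'(\theta)^\perp$. Floquet theory gives $\lambda_0\in(0,\lambda/2]$ with
$$
P(\theta)X(\theta,u)\gamma'(\theta-u)=0,\qquad \|P(\theta)X(\theta,u)\|\le Ce^{-2\lambda_0u}\quad(u\ge0). \tag{6}
$$
The kernel $Y(\theta,u)=P(\theta)X(\theta,u)G(\gamma(\theta-u))$ and its derivative $\partial_uY$ obey the same bound.

### C. Accumulation of the Mismatch between Updates

The heterogeneity along the cycle is $\eta(\theta)=h(\gamma(\theta))$. The schedule enters through the operator
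$$
K(t)=\int_{t_0}^t\Phi(t,\sigma)\,d\sigma,\qquad\text{that is,}\qquad \dot K=I,\quad K(t_k)=W_kK(t_k^-),\quad K(t_0)=0. \tag{7}
$$
The predictions for $\zeta$ and for $x-\gamma(\theta)$ will be $K(t)\eta(\theta)$ and
$$
\nu(t,\theta)=\int_0^{t-t_0}Y(\theta,u)K(t-u)\eta(\theta-u)\,du,
$$
respectively. Their peaks are
$$
\beta=\sup_{t,\theta}\|K(t)\eta(\theta)\|,\qquad \rho=\sup_{t,\theta}\|\nu(t,\theta)\| .
$$
By (3) and (6), $\beta\le C\epsilon$ and $\rho\le C\beta$. However, $\beta$ can be far smaller than $\epsilon$.

The following observation keeps all remainders proportional to $\beta$. The space $\mathcal H$ spanned by the values of $\eta$ has a basis consisting of such values, and it contains every $\eta'(\theta)$. Therefore
$$
\|K(t)v\|\le C\beta\|v\|\quad(v\in\mathcal H),\qquad\text{in particular}\quad \|K(t)\eta'(\theta)\|\le C\beta. \tag{8}
$$

For a group schedule, $K$ converges exponentially to a $\Delta T$-periodic solution $K_\infty$ of the recursion in (7). Solving over one period gives its value just before a regular update:
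$$
K_\infty^-=\Big(I-\prod_{j\ge1}S_j^{\mu_j-1}\,W\Big)^{-1}\Big(\Delta T\,Q_0+\sum_{j\ge1}\tau_j\sum_{m=0}^{\mu_j-1}S_j^mQ_j\Big). \tag{9}
$$
With $\bar K$ denoting the time average of $K_\infty$, define
$$
\bar\nu(\theta)=\int_0^\infty Y(\theta,u)\bar K\eta(\theta-u)\,du,\qquad
\beta_\infty=\sup_{t,\theta}\|K_\infty(t)\eta(\theta)\|,\qquad \rho_\infty=\max_\theta\|\bar\nu(\theta)\|.
$$
Finally, let
$$
\delta_j=\max_\theta\|Q_j\eta(\theta)\|,\qquad \mathcal E=\Delta T\,\delta_0+\tau_1\delta_1+\dots+\tau_q\delta_q. \tag{10}
$$
For $j\ge1$, $\delta_j$ measures the heterogeneity within group $j$. The number $\delta_0$ measures the heterogeneity between the groups, each remaining oscillator counting as its own group.

**Lemma 2.** For every group schedule, $\beta$, $\beta_\infty$ and $\rho_\infty$ lie in $[c\mathcal E,C\mathcal E]$. If $\mu_1,\dots,\mu_q\to\infty$ with $\Delta T$ fixed, then
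$$
\beta_\infty\to\frac{\Delta T}{\varphi}\max_\theta\big\|(Q_0LQ_0)^{+}\eta(\theta)\big\|, \tag{11}
$$
where $^+$ denotes the pseudoinverse.

The proof is given in the Appendix.

### D. Evolution of the Error for Regular and Small-Talk Updates

A non-asymptotic condition comes first. Fix $r\le r_0$ and $0<\zeta_{\max}\le\alpha r$. Choose a $\mathcal Z$-valued $C^1$ function $p$ near $\Omega_r$, and matrices $V_1,\dots,V_b$ whose columns together form an orthonormal basis of $\mathcal Z$. Put $[\Gamma_k]_{ij}=\|V_i^\top W_kV_j\|$, and choose constants with
$$
A_{ij}\ge\|V_i^\top MV_j\|,\qquad B_i\ge\big\|V_i^\top\big(h-p+MKp-K\,Dp\,(F+G\zeta)\big)\big\|
$$
for all $t\ge t_0$, $x\in\Omega_r$ and $\|\zeta\|\le\zeta_{\max}$.

**Theorem 1.** For any schedule, let $z$ solve
$$
\dot z=Az+B,\qquad z(t_k)=\Gamma_kz(t_k^-),\qquad z_i(t_0)\ge\|V_i^\top\zeta(t_0)\|.
$$
If $|x(t_0)|_{\mathcal A}\le r/c_0$ and
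$$
\max_{x\in\Omega_r}\|K(t)p(x)\|+\|z(t)\|<\zeta_{\max}\qquad\text{for all }t\ge t_0, \tag{12}
$$
then $x(t)\in\Omega_r$ and $\|\zeta(t)\|\le\zeta_{\max}$ for all $t\ge t_0$.

*Proof.* By continuous dependence, it suffices to treat $|x(t_0)|_{\mathcal A}<r/c_0$. Suppose there is a first time $t^*$ at which $|x|_{\mathcal A}\ge r$ or $\|\zeta\|\ge\zeta_{\max}$. The residual $\tilde\zeta=\zeta-Kp(x)$ satisfies
$$
\dot{\tilde\zeta}=h-p+M\zeta-K\,Dp\,\dot x,\qquad \tilde\zeta(t_k)=W_k\tilde\zeta(t_k^-). \tag{13}
$$
On $[t_0,t^*)$, this gives $D^+\|V_i^\top\tilde\zeta\|\le\sum_jA_{ij}\|V_j^\top\tilde\zeta\|+B_i$. Since $A$ and $\Gamma_k$ are non-negative, comparison yields $\|V_i^\top\tilde\zeta\|\le z_i$ on $[t_0,t^*]$. By (12), $\|\zeta\|<\zeta_{\max}$ on this interval. Lemma 1 then gives $|x(t^*)|_{\mathcal A}<r$, a contradiction. ∎

*Relation to [1].* Take $q=1$, $p=0$, and the two blocks given by the ranges of $Q_1$ and $Q_0$. Write $\Gamma_g,\Gamma_l$ for the two jump matrices and $\tau=\tau_1$, and take $A$ invertible. The condition used in the proof of [1, Theorem 1] is
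$$
\|e^{A\tau}(\Gamma_le^{A\tau})^{m-1}\|\,\|\Gamma_g\|\,\zeta_{\max}+\Big\|\sum_{j=0}^{m-1}(e^{A\tau}\Gamma_l)^jA^{-1}(e^{A\tau}-I)B\Big\|\le\zeta_{\max} \tag{14}
$$
for $1\le m\le\mu_1$, with $\|\zeta(t_0)\|\le\|\Gamma_g\|\zeta_{\max}$. The printed statement omits the factor $\|\Gamma_g\|$ and the last summand. Without that factor it is infeasible, because $\|e^{A\tau}\|>1$.

Choose $z_i(t_0)=\|V_i^\top\zeta(t_0)\|$. By induction over the regular periods, (14) gives $\|z(t_k^-)\|\le\zeta_{\max}$ for all $k$. Between updates, $\|z\|$ is zero or strictly increasing. Hence (14) implies (12).

The choice $p=\eta\circ\theta$ removes the leading part of the forcing in (13). This leads to the exact leading term of the error.

**Theorem 2.** Let $\mathcal C$ be compact with $\mathcal S\subset\mathcal C\subset\mathcal B\times\mathcal Z$. There are $\epsilon_0,C>0$ such that the following holds for every schedule with a mixing time $\epsilon\le\epsilon_0$.

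(a) Every solution starting in $\mathcal C$ exists for all $t\ge t_0$ and satisfies
$$
\|\zeta(t)-K(t)\eta(\theta(t))\|+\|x(t)-\gamma(\theta(t))-\nu(t,\theta(t))\|\le C\big(\epsilon\beta+e^{-\lambda_0(t-t_0)}d(t_0)\big). \tag{15}
$$

(b) Let $\zeta^\star$ and $r^\star$ be the suprema of $\|\zeta(t)\|$ and $|x(t)|_{\mathcal A}$ over all $t$ and all solutions starting on $\mathcal S$. Then
$$
|\zeta^\star-\beta|+|r^\star-\rho|\le C\epsilon\beta .
$$

*Proof.* Let $t_0=0$ and $d_0=d(0)$, and put
$$
m(t)=\beta+e^{-\lambda_0t}d_0,\qquad m_\epsilon(t)=\epsilon\beta+e^{-\lambda_0t}d_0.
$$
For $\sigma\le t$, one has $m(t)\le m(\sigma)\le e^{\lambda_0(t-\sigma)}m(t)$, and likewise for $m_\epsilon$. If $m=0$, then $\eta=0$ and the solution stays on $\mathcal S$. So let $m>0$, and take $\lambda_0\epsilon_0\le\frac12\ln2$.

*Step 1: the disagreement for small $d_0$.* Let $\tilde\zeta=\zeta-K\eta(\theta)$. While $d\le r_0$, equations (13), (5) and (8) give
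$$
\|\dot{\tilde\zeta}\|\le\|h(x)-h(\gamma(\theta))\|+\|M\zeta\|+\|K\eta'(\theta)\||\dot\theta|\le C(d+\beta).
$$
Suppose $d\le\ell m\le r_0$ on $[0,t)$ for some $\ell\ge1$. Variation of constants and (3) yield
$$
\|\tilde\zeta(t)\|\le\|\Phi(t,0)\|d_0+C\ell\int_0^t\|\Phi(t,\sigma)\|m(\sigma)\,d\sigma\le2e^{-\lambda_0t}d_0+C\epsilon\ell\,m(t). \tag{16}
$$
Thus $\|\zeta\|\le(2+C\epsilon\ell)m$ on $[0,t]$. Lemma 1 now gives $d(t)\le C_1(1+\epsilon\ell)m(t)$, with $C_1\ge1$ independent of $\ell$.

Fix $\ell=3C_1$ and $d_*=r_0/(2\ell)$. Choose $\epsilon_0$ so small that $\epsilon\ell\le1$ and $\beta\le d_*$. For $d_0\le d_*$, the assumed bound then improves to $d(t)\le\frac23\ell m(t)$, so $d$ never reaches $\ell m$. Consequently, for all $t\geq 0$,
$$
d\le Cm,\qquad\|\tilde\zeta\|\le Cm_\epsilon. \tag{17}
$$

*Step 2: the deviation from the cycle for $d_0\le d_*$.* Put $\tilde x=x-\gamma(\theta)$. Taylor expansion and (17) give
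$$
\dot{\tilde x}=J(\theta)\tilde x+G(\gamma(\theta))K\eta(\theta)+(1-\dot\theta)\gamma'(\theta)+O(m^2+m_\epsilon). \tag{18}
$$
Here $m^2\le Cm_\epsilon$, since $\beta\le C\epsilon$ and $d_0\le1$.

Fix $t$ and put $\hat\theta(\sigma)=\theta(t)-(t-\sigma)$. By (5), $|\theta(\sigma)-\hat\theta(\sigma)|\le C(t-\sigma)m(\sigma)$. In view of (8), replacing the arguments $\theta$ in (18) by $\hat\theta$ leaves a total remainder $O((1+t-\sigma)m_\epsilon(\sigma))$.

Apply variation of constants and multiply by $P(\theta(t))$. This projector fixes $\tilde x(t)$, and by (6) it removes the term containing $\gamma'$. Hence
$$
\|\tilde x(t)-\nu(t,\theta(t))\|\le Ce^{-2\lambda_0t}d_0+C\int_0^te^{-2\lambda_0u}(1+u)\,m_\epsilon(t-u)\,du\le Cm_\epsilon(t).
$$
This proves (15) for $d_0\le d_*$.

*Step 3: the remaining initial states.* By compactness, there is $T_1$ such that all solutions of $\dot x=F(x)$ starting in the projection of $\mathcal C$ satisfy $|x(T_1)|_{\mathcal A}\le d_*/2$. They stay in a compact set on $[0,T_1]$. While the actual $x$ is within distance one of this set, (3) and (4) give
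$$
\|\zeta(t)\|\le2^{1-t/\epsilon}\|\zeta(0)\|+C\epsilon\Big(1+\sup_{[0,t]}\|\zeta\|\Big).
$$
For small $\epsilon$, it follows that $\|\zeta(t)\|\le C(2^{-t/\epsilon}+\epsilon)$, whose integral over $[0,T_1]$ is $O(\epsilon)$. By Grönwall's inequality, $x$ stays within $O(\epsilon)$ of the unperturbed solution. Thus $d(T_1)\le d_*$ for small $\epsilon_0$.

Apply Steps 1 and 2 from time $T_1$. This replaces $K(t)$ by $K(t)-\Phi(t,T_1)K(T_1)$, which at most doubles $\beta$ and changes both predictions by $O(e^{-\lambda_0t})$. Since $d_0>d_*$, the last term of (15) absorbs this change. It also covers the bounded left side of (15) on $[0,T_1]$. This proves (a).

*Step 4: attainment.* Consider the solutions starting at $(\gamma(\theta_0),0)$. Their phase $\theta(t)$ is jointly continuous in $(t,\theta_0)$. For fixed $t$, the circle map $\theta_0\mapsto\theta(t)$ is therefore homotopic to the identity, hence onto. Every pair $(t,\theta)$ is thus attained, and (15) with $d_0=0$ gives (b). ∎

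The main result can now be stated.

**Theorem 3.** Let $\mathcal C$ be as in Theorem 2. There are $\Delta T_0,c,C>0$, independent of $\mu_1,\dots,\mu_q$ and of $r>0$, such that every group schedule with $\Delta T\le\Delta T_0$ has the following properties.

(a) If $(1+C\Delta T)\rho<r$, then all solutions starting sufficiently close to $\mathcal S$ satisfy $x(t)\in\Omega_r$ for all $t\ge t_0$. If $(1-C\Delta T)\rho>r$, then some solution starting on $\mathcal S$ violates this bound.

(b) Every solution starting in $\mathcal C$ satisfies
$$
\limsup_{t\to\infty}\|\zeta(t)\|=(1+O(\Delta T))\,\beta_\infty,\qquad \limsup_{t\to\infty}|x(t)|_{\mathcal A}=(1+O(\Delta T))\,\rho_\infty .
$$

(c) Each of $\beta,\rho,\beta_\infty,\rho_\infty$ lies between $c\mathcal E$ and $C\mathcal E$, where $\mathcal E=\Delta T\delta_0+\sum_{j\ge1}\tau_j\delta_j$.

*Proof.* Theorem 2 applies with $\epsilon=O(\Delta T)$. By Lemma 2, its remainder $\epsilon\beta$ is $O(\Delta T\mathcal E)$, and it suffices to prove (b) with an additive error of this size. By (5) and (15), $\dot\theta\in[\frac12,2]$ for large $t$, so every phase is passed infinitely often.

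The upper bound for $\limsup\|\zeta\|$ follows from (15). For the lower bound, fix $(t',\theta')$. Within time $\Delta T$ after each late passage through $\theta'$, there is a time $t\equiv t'\pmod{\Delta T}$. At this time $|\theta(t)-\theta'|\le2\Delta T$, so (8) gives
$$
K_\infty(t)\eta(\theta(t))=K_\infty(t')\eta(\theta')+O(\Delta T\beta).
$$
Together with (15), this proves the first formula of (b).

For the second, put $U(u)=\int_0^u(K_\infty(t-\sigma)-\bar K)\,d\sigma$. This function is periodic and vanishes at $0$. By (8), its norm on $\mathcal H$ is $O(\Delta T\beta)$. Integration by parts gives, uniformly in $\theta$ as $t\to\infty$,
$$
\nu(t,\theta)-\bar\nu(\theta)=\int_0^\infty\big[YU(u)\eta'(\theta-u)-(\partial_uY)U(u)\eta(\theta-u)\big]du+o(1)=O(\Delta T\beta)+o(1).
$$
Since every phase recurs, (15) completes (b).

Theorem 2(b) and $r^\star\ge\limsup|x|_{\mathcal A}$ imply $\rho\ge\rho_\infty-C\Delta T\mathcal E\ge c\mathcal E$. With $\rho\le C\beta$ and Lemma 2, this gives (c). Therefore $r^\star=(1+O(\Delta T))\rho$, and (15) gives $|x(t)|_{\mathcal A}\le(1+C\Delta T)\rho+Cd(t_0)$. These two facts prove (a). ∎

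In this range of $\Delta T$, the error has a positive floor as the small-talk rates grow exactly when $\delta_0>0$. By (11), the floor of the disagreement is determined by the graph in which each group is merged into one node. Once $\tau_j\delta_j\le\Delta T\delta_0$, faster small-talk in group $j$ gains at most a constant factor.

### E. Regular Update Intervals of Arbitrary Length

Now fix any $\Delta T>0$, and put $\tau=\max_{j\ge1}\tau_j$. Call $\Delta T$ *admissible* if, for every $r>0$, the bound $d(t)\le r$ holds for all $t\geq t_0$ whenever $\tau$ and $d(t_0)$ are sufficiently small.

Define a map $\mathcal P$ in three steps. First replace $\zeta$ by $Q_0\zeta$. Then follow, for time $\Delta T$, the flow
$$
\dot x=F(x)+G(x)\zeta,\qquad\dot\zeta=Q_0(h(x)+M(x)\zeta). \tag{19}
$$
Finally multiply $\zeta$ by $W$.

Let $\hat\gamma=(\gamma,0)$. If $\delta_0=0$, then $\mathcal P$ is $C^2$ near $\mathcal S$ and $\mathcal P(\hat\gamma(\theta))=\hat\gamma(\theta+\Delta T)$. With $\hat P(\theta)$ the orthogonal projector onto $\hat\gamma'(\theta)^\perp$, put
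$$
a_n=\max_\theta\|\hat P(\theta+n\Delta T)\,D\mathcal P^n(\hat\gamma(\theta))\|,\qquad \Lambda(\Delta T)=\lim_{n\to\infty}a_n^{1/n}.
$$
The limit exists because $D\mathcal P$ preserves the tangent field $\hat\gamma'$, which makes $a_n$ submultiplicative.

**Lemma 3.** Let $\delta_0=0$. For small $d(t_0)$ and $\tau$, one has $d(t)\le C(d(t_0)+\tau)$ on $[t_0,t_0+\Delta T]$, and $\|y(t_0+\Delta T)-\mathcal P(y(t_0))\|\le C\tau$.

The proof is given in the Appendix.

**Theorem 4.** Consider group schedules with a fixed $\Delta T>0$.

(a) If $\delta_0>0$, every solution defined for all $t\ge t_0$ satisfies $\limsup d(t)\ge c$, for all small-talk rates. Thus $\Delta T$ is not admissible.

(b) If $\delta_0=0$ and $\Lambda(\Delta T)<1$, then $\Delta T$ is admissible. For small $\tau$ and $d(t_0)$,
$$
d(t)\le C\big(e^{-c(t-t_0)}d(t_0)+\tau\big).
$$

(c) If $\delta_0=0$ and $\Lambda(\Delta T)>1$, then $\Delta T$ is not admissible.

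*Proof.* (a) Choose $\theta^*$ and a unit vector $v=Q_0v$ with $v^\top\eta(\theta^*)=\delta_0$. There are $r_1>0$ and $\ell\in(0,\Delta T]$ such that $d\le r_1$ implies $\dot\theta\in[\frac12,2]$, and also $v^\top\dot\zeta\ge\delta_0/2$ whenever $|\theta-\theta^*|\le2\ell$.

If $\limsup d<r_1$, the phase $\theta^*$ is passed infinitely often. The interval of length $\ell$ after each late passage contains a subinterval of length $\ell/2$ without regular updates. Small-talk does not change $v^\top\zeta$, so this quantity increases there by at least $\delta_0\ell/4$. Hence $\limsup d\ge\min(r_1,\delta_0\ell/8)$ in all cases.

(b) Choose $n$ with $a_n\le\frac14$. For small $v$,
$$
|\hat\gamma(\theta)+v|_{\mathcal S}=\|\hat P(\theta)v\|+O(\|v\|^2). \tag{20}
$$
Taylor expansion at the nearest point of $\mathcal S$ therefore gives $|\mathcal P^n(y)|_{\mathcal S}\le\frac12|y|_{\mathcal S}$ near $\mathcal S$. By Lemma 3, $d(t_0+n\Delta T)\le\frac12d(t_0)+C\tau$. For small $\tau$ this inequality can be iterated, and Lemma 3 covers the intermediate times.

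(c) The argument adapts a classical proof of instability by linearization [15, Sec. 5.1]. In each step, the coefficient of $\hat\gamma'$ in a linearized solution changes by at most a constant times the normal component. Hence, on $\mathcal S$,
$$
\|D\mathcal P^k\|\le C\sum_{i=0}^ka_i .
$$
Choose $1<\Lambda_1<\Lambda<\Lambda_2<\Lambda_1^2$. Then $\|D\mathcal P^k\|\le C\Lambda_2^k$. Since $a_n\Lambda_1^{-n}\to\infty$, infinitely many $n$ satisfy $a_k\le a_n\Lambda_1^{k-n}$ for all $k\le n$. For these $n$, also $\|D\mathcal P^k\|\le C_2a_n\Lambda_1^{k-n}$.

Take $\theta$ and a direction $v$ attaining $a_n$, scaled so that $\|v\|=r/a_n$. Put $v_k=\mathcal P^k(\hat\gamma(\theta)+v)-\hat\gamma(\theta+k\Delta T)$. If $\|v_i\|\le2C_2r\Lambda_1^{i-n}$ for $i<k\le n$, then
$$
\|v_k-D\mathcal P^kv\|\le C\sum_{i<k}\Lambda_2^{k-1-i}\|v_i\|^2\le Cr^2\Lambda_1^{2(k-n)} .
$$
For a small $r$ independent of $n$, this closes the induction up to $k=n$. By (20), the $n$-th iterate has distance at least $r/2$ from $\mathcal S$. By Lemma 3, the actual solution reaches distance $r/4$ for all sufficiently small $\tau$. Since $\|v\|\to0$ as $n\to\infty$, the claim follows. ∎

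## IV. NUMERIC EXAMPLE

Consider Van der Pol oscillators, $f_i=\kappa_i(\omega_i^2-1)$ and $g_i=\omega_i$, with mean damping $\bar\kappa>0$. If $\chi$ denotes the first coordinate of the averaged cycle, then
$$
\eta=(1-\chi^2)\chi'\,\Pi\kappa .
$$
Put $\bar h=\max|(1-\chi^2)\chi'|$.

*The ring of [1].* Take four nodes with $\kappa=(2.5,2,1.5,1)$, $\varphi=0.2$, and the small-talk update of [1] on $\{1,4\}$. In the coordinates $(a,b)$ of the invariant subspace $\{(a,b,-b,-a)\}$,
$$
\Pi\kappa=\begin{bmatrix}0.75\\0.25\end{bmatrix},\qquad W=\begin{bmatrix}0.4&0.2\\0.2&0.4\end{bmatrix},\qquad S_1=\begin{bmatrix}0.4&0\\0&1\end{bmatrix}.
$$
Equations (7), (9) and (11) give Table I.

**Table I.** Leading coefficient of the asymptotic peak disagreement.

| $\mu_1$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| $\beta_\infty/(\bar h\Delta T)$ | 2.58 | 1.33 | 0.87 | 0.70 | 0.59 |

The floor coefficient is $1.77$ for the edge $\{2,3\}$ and $2.57$ for each of the other two edges. Thus $\{1,4\}$ gives the lowest floor, in line with the choice made in [1]. These coefficients describe the limit $\Delta T\to0$. The simulation in [1] at $\Delta T=0.1$ also saturates, but at about $51\%$ of the value for $\mu_1=1$ rather than $23\%$. No numerical accuracy is claimed here for that interval.

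*Longer rings.* On a ring with $N\ge4$ nodes and one small-talk edge, the matrix in (14) is
$$
\Gamma_g=\begin{bmatrix}1-3\varphi&\varphi\\ \varphi&1-\varphi\lambda_2\end{bmatrix},\qquad\lambda_2=2-2\cos(2\pi/N).
$$
For $N\ge11$, one has $\det(I-\Gamma_g)=\varphi^2(3\lambda_2-1)<0$. Hence $\|\Gamma_g\|>1$, contrary to [1, Lemma 5], and (14) fails for all update rates. Theorem 3 applies to every such ring.

*Harmful small-talk.* Take a path with $N=2n\ge6$ nodes and the group $\{n-1,n\}$. Let $\Pi\kappa$ be a nonzero multiple of $Le_n$, where $e_n$ is the $n$-th unit vector. Without small-talk, $\beta_\infty$ is proportional to $\|\Pi e_n\|<1$. The indicator vector $u$ of $\{1,\dots,n\}$ satisfies $Q_0Lu=Q_0Le_n$. So the limit (11) is the same multiple of $\|\Pi u\|=\sqrt N/2$.

By Theorem 3, fast small-talk increases the asymptotic peak disagreement by a factor exceeding $\sqrt N/2$ for small $\Delta T$. This is an effect of Braess type, as known for static networks [16].

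*Rare regular updates.* In the ring of [1], the groups $\{1,4\}$ and $\{2,3\}$ have equal mean damping. If both use small-talk, then $\delta_0=0$ and the floor disappears. After scaling down the damping, the following result applies to this network.

**Proposition 1.** Let $q\ge2$ groups partition a Van der Pol network, each with mean damping $\bar\kappa$. Let $\bar\kappa>0$ be sufficiently small, depending on the graph, the groups and $\varphi$. Then, for all large integers $n$, the interval $\Delta T=(n+\frac14)T$ is admissible, whereas $\Delta T=nT$ is not.

The proof is given in the Appendix. One fixed heterogeneous network can thus maintain any accuracy with arbitrarily rare communication between its groups.

## V. CONCLUSIONS

For Liénard networks whose averaged dynamics has an exponentially stable cycle, the synchronization error under fast mixing updates has been determined to leading order. For disjoint groups and a short regular interval, the resulting condition is necessary and sufficient up to a factor $1+O(\Delta T)$. The error is then of order $\Delta T\delta_0+\sum_{j\ge1}\tau_j\delta_j$, uniformly in the small-talk rates. For longer intervals, arbitrary accuracy near the synchronized orbit requires $\delta_0=0$ and is then decided by $\Lambda(\Delta T)$, unless $\Lambda(\Delta T)=1$. This critical case, and realistic numerical values of $\Delta T_0$, are left for future work.

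## APPENDIX

### A. Proof of Lemma 2

*Upper bounds.* Split the integral for $K(t)Q_j$ into regular periods. For $j\ge1$, the updates between $\sigma$ and the next regular update (or $t$, if earlier) act on $Q_j$ as $S_j^mQ_j$. Within one period, each $m$ occurs for a set of $\sigma$ of length at most $\tau_j$. A period followed by $n$ regular updates thus contributes at most $w^n\tau_j/(1-w_j)$. For $j=0$, it contributes at most $w^n\Delta T$. Summation gives
$$
\|K(t)Q_j\|\le C\tau_j,\qquad\|\bar KQ_j\|\le C\tau_j\qquad(0\le j\le q). \tag{21}
$$
Hence $\beta_\infty\le\beta\le C\mathcal E$. Also $\rho_\infty\le C\beta_\infty$. It remains to show $\rho_\infty\ge c\mathcal E$.

*An energy inequality.* Fix $u\in\mathcal Z$, and let $u_l=K_\infty(t_l^-)u$ for the updates of one period. Periodicity of $K_\infty u$ and of its squared norm gives
$$
\Delta T\,u=\sum_l(I-W_l)u_l,\qquad 2\Delta T\,u^\top\bar Ku=\sum_lu_l^\top(I-W_l^2)u_l\ge\sum_lu_l^\top(I-W_l)u_l,
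$$
where $0\preceq W_l\preceq I$ was used. Multiply the first identity by $u^\top$ and apply the Cauchy–Schwarz inequality:
$$
\Delta T\|u\|^4\le2\,u^\top\bar Ku\,\sum_lu^\top(I-W_l)u. \tag{22}
$$

Order the groups so that $1=:\mu_0\le\mu_1\le\dots\le\mu_q$. For $v\in\mathcal Z$, take $u=(Q_0+\dots+Q_j)v$. The sum in (22) is then at most
$$
\|u\|^2+\sum_{i=1}^j(\mu_i-1)\|Q_iu\|^2\le\mu_j\|u\|^2.
$$
Therefore $\|\bar Ku\|\ge\tau_j\|u\|/2$. Together with (21), this gives
$$
\tfrac12\tau_j\|Q_jv\|\le\|\bar Kv\|+C\sum_{i>j}\tau_i\|Q_iv\|.
$$
Downward induction on $j$ yields $\tau_j\|Q_jv\|\le C\|\bar Kv\|$ for all $j$. Thus $\mathcal E\le C\max_\theta\|\bar K\eta(\theta)\|$.

*Passage to $\rho_\infty$.* The identities $\hat\Pi P=\hat\Pi$, $\hat\Pi J=-\hat\Pi$ and $\hat\Pi G=\Pi$ imply
$$
\hat\Pi\bar\nu=\bar K\hat\eta,\qquad\hat\eta(\theta)=\int_0^\infty e^{-u}\eta(\theta-u)\,du .
$$
Since $\eta=\hat\eta+\hat\eta'$, the values of $\hat\eta$ span $\mathcal H$. Consequently,
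$$
\mathcal E\le C\max\|\bar K\eta\|\le C\max\|\bar K\hat\eta\|\le C\rho_\infty .
$$

*The limit.* As all $\mu_j\to\infty$, (9) tends to
$$
K^\circ=\Delta T(I-Q_0W)^{-1}Q_0=\frac{\Delta T}{\varphi}(Q_0LQ_0)^+.
$$
This gives the lower bound in (11). For the upper bound, let $t_0=0$, $v=\eta(\theta)$ and $0<\sigma<\Delta T$. On $[0,\sigma]$, one has $\|K_\infty(t)v\|\le\|K_\infty^-v\|+\sigma\|v\|$.

On $[\sigma,\Delta T)$, the function $K_\infty(t)v$ converges, uniformly in $t$ and $\theta$, to $Q_0WK^\circ v+tQ_0v$. This point lies on the segment from $Q_0WK^\circ v$ to $K^\circ v$, so its norm is at most $\|K^\circ v\|$. Letting $\sigma\to0$ proves (11). ∎

### B. Proof of Lemma 3

Let $t_0=0$. Since $\delta_0=0$, the flow (19) leaves $\mathcal S$ invariant. Its solution from $(x(0),Q_0\zeta(0))$ therefore stays within $Cd(0)$ of $\mathcal S$ on $[0,\Delta T]$.

While $d\le1$, the derivative $\dot\zeta$ in (4) is bounded. Hence, for $j\ge1$ and $t<\Delta T$,
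$$
\|Q_j\zeta(t)\|\le w_j^{\lfloor t/\tau_j\rfloor}d(0)+C\tau_j .
$$
Both the integral of this bound and its value at $\Delta T^-$ are $O(\tau)$.

The pair $(x,Q_0\zeta)$ does not jump at small-talks. It solves (19) up to a perturbation bounded by $C\sum_{j\ge1}\|Q_j\zeta\|$. By Grönwall's inequality, it stays within $C\tau$ of the solution of (19). In particular, $d$ stays below one for small $d(0)$ and $\tau$. Applying the regular update completes the proof. ∎

### C. Proof of Proposition 1

Equal group means give $\delta_0=0$, so it suffices to locate $\Lambda$. Let $\hat Q=Q_0+\mathbf 1\mathbf 1^\top/N$ be the projector that averages within groups.

In the linearization of (19), the component $(I-\hat Q)\delta\omega$ decays autonomously like $e^{-t}$. Where it vanishes, each group follows the variational equation of the averaged dynamics, because $\phi_i$ is affine in $\kappa_i$. Between two flow phases, $\delta\xi$ is multiplied by $\hat QW\hat Q$. On the range of $\hat Q$, this matrix has the eigenvalue $1$, belonging to $\mathbf 1$, and $q-1$ eigenvalues of the form $1-a$ with $a\in(0,1)$.

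The linearization is thus block triangular, and the mode $\mathbf 1$ contracts modulo the tangent direction. Whether $\Lambda$ lies below or above one is therefore decided by the planar variational equations with jumps $\operatorname{diag}(1,1-a)$.

Let $\gamma_0=(\chi,\chi+\chi')$ be the averaged cycle, and let $Z$ be the periodic adjoint solution with $Z^\top\gamma_0'=1$. For $\Delta T=nT+\sigma$ and $n\to\infty$, the planar transition matrix from phase $\theta$ tends uniformly to $\gamma_0'(\theta+\sigma)Z(\theta)^\top$. Put $\psi=Z_2(\chi'+\chi'')$. The limiting return matrix has rank at most one, and its trace is
$$
1-a\psi(\theta)\quad(\sigma=0,\ \text{one step}),\qquad \prod_{k=0}^3\big(1-a\psi(\theta+kT/4)\big)\quad(\sigma=T/4,\ \text{four steps}). \tag{23}
$$

As $\bar\kappa\to0$, it is classical that $T\to2\pi$ and $\chi\to2\cos\theta$ in $C^2$, for a suitable origin of the phase [10, Ch. 10]. The adjoint equation and its normalization read
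$$
Z_2''-\bar\kappa(\chi^2-1)Z_2'+Z_2=0,\qquad Z_2\chi+Z_2'\chi'=-1 .
$$
Multiplying the first equation by $Z_2'$ and integrating gives $\int_0^T(\chi^2-1)(Z_2')^2\,d\theta=0$.

After division by $\|(Z_2(0),Z_2'(0))\|$, every subsequential $C^1$ limit of $Z_2$ has the form $\cos(\theta-\theta_1)$. The integral identity becomes $\pi(1-\cos2\theta_1)=0$, so $\theta_1\in\pi\mathbb Z$. The normalization then gives $Z_2\to-\frac12\cos\theta$. Hence, uniformly,
$$
\psi\to\tfrac12+u(\theta),\qquad u(\theta)=\tfrac1{\sqrt2}\sin(2\theta+\pi/4).
$$

This limit is negative at some phases, where the first number in (23) exceeds one. The second number tends to $[(1-a/2)^2-a^2u^2]^2$, which is uniformly below one because $u^2\le\frac12$.

Fix $\bar\kappa$ small enough, and then take $n$ large. For $\Delta T=nT$, the return matrix has spectral radius above one at some phase. For $\Delta T=(n+\frac14)T$, its spectral radius is uniformly below one. By compactness of the phase circle, $\Lambda((n+\frac14)T)<1<\Lambda(nT)$, and Theorem 4 applies. ∎
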